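# Limits of semidefinite programming reformulation under spherical uncertainty and their consequences for robust Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear constraint may contain a product of several uncertain factors. If there are two factors and each ranges over a Euclidean ball, the robust counterpart can be written exactly as a semidefinite program (SDP). Nishimura showed this for an uncertain coefficient matrix times an uncertain vector, and Hildebrand's theorem gives it for two uncertain vectors. The former result turns each player's problem into an SDP in games with pairwise interactions, even when both the costs and the opponents' strategies are uncertain.

In this paper, we show that these results do not extend to three factors. Consider a player in a three-person finite game. Suppose that each opponent has at least six pure strategies, that the player's cost matrices positively span the space of matrices, and that the strategy errors have positive radii. The player's worst cost is semidefinite representable when the costs are exact. We prove that, for every sufficiently small positive radius of the cost error, it has no semidefinite representation of any size, provided that neither opponent plays the uniform strategy. We then classify $N$-person finite games with at least six pure strategies per opponent: a player's worst cost is semidefinite representable in all such games if and only if at most two of that player's uncertainty radii are positive.

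## Contents

1. Introduction
2. Semidefinite representability and sums of squares
3. Robust linear programming problems with several uncertain factors
4. Robust Nash equilibrium problems with multilinear costs
5. Concluding remarks

## 1 Introduction

Robust optimization requires a constraint to hold for all data in a prescribed set [3]. The resulting robust counterpart has infinitely many constraints, and the usual way to solve it is to rewrite it as a finite conic program. A set $K\subseteq\mathbb R^n$ is *semidefinite representable* if

$$K=\{x\mid L(x,y)\succeq 0\ \text{ for some } y\} \tag{1.1}$$

for an affine map $L$ into the real symmetric matrices of some finite size. A function is semidefinite representable on a set $\Omega$ if its epigraph over $\Omega$ is. By an *exact SDP reformulation* we mean such a representation of the robust feasible set or of the worst-case objective function.

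Nishimura [15] studied linear constraints in which an uncertain coefficient matrix is multiplied by an uncertain vector. Using the duality theorem of Beck and Eldar [2], he obtained an SDP that is exact when both uncertainty sets are spherical. Hildebrand's description of the Lorentz-positive matrices [14] gives an exact SDP for any expression that is affine in each of two vectors ranging over balls. Burer and Anstreicher [6] recently developed algorithms for this bi-affine problem, and used it to strengthen relaxations of the two-trust-region subproblem.

Products of uncertain factors also arise in game theory. Robust Nash equilibria were introduced by Aghassi and Bertsimas [1] and by Hayashi, Yamashita and Fukushima [13]. The model in [1] allows general $N$-person finite games with uncertain costs. In [15, 16], the costs and the opponents' strategies are uncertain at the same time. Each player's problem is written as an SDP, whose optimality conditions give a semidefinite complementarity problem (SDCP). However, the players there interact only in pairs. In a general three-person game, the expected cost contains three uncertain factors: the cost tensor and the strategies of two opponents. Any two of them can be handled by [14] or [15]. To our knowledge, the case of all three has not been settled.

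In this paper, we show that this case has no exact SDP reformulation in general. The table records whether one always exists under spherical uncertainty.

| uncertain vectors | exact coefficients | uncertain coefficients |
|---|---|---|
| one | yes | yes [15] |
| two | yes [14] | **no (Theorem 3.3)** |
| three or more | no (Theorems 3.4, 4.2) | no (Theorem 4.2) |

Theorem 3.3 is the main result. It applies when the two balls have dimension at least five and are off-center, the nominal coefficients satisfy a spanning condition, and the coefficient error has a sufficiently small positive radius. For three-person games, it covers a nonempty open set of cost tensors and all non-uniform strategies of the opponents (Theorem 4.1). Thus an arbitrarily small cost error can destroy the representation supplied by Hildebrand's theorem.

We use the sum-of-squares method of Scheiderer [17], in the form given by Fawzi [9]; see also Bodirsky, Kummer and Thom [5]. For three uncertain vectors, the method applies routinely to a quartic of Choi and Lam [7]. The main case needs a further idea, because its expressions are bi-affine except for one product of norms, and bi-affine expressions alone give no obstruction. We write each norm as the length of a vector in a Lorentz metric. The reverse Cauchy–Schwarz inequality then produces a decision whose worst cases form a three-dimensional intersection of two quadrics, and we find the obstruction on that set.

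Section 2 gives the necessary condition for representability and the polynomials to which it is applied. Section 3 treats robust linear programs (LPs), and Section 4 treats games.

Our notation is as follows. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm of a tensor, $B(x,r)$ for a closed ball, and $\mathbf 1$ for a vector of ones. The multilinear form of a tensor $T\in\mathbb R^{m_1\times\cdots\times m_k}$ is $T[\gamma^1,\dots,\gamma^k]$. A tensor $A\in\mathbb R^{n\times m_1\times\cdots\times m_k}$ has slices $A_1,\dots,A_n$ along its first index, and $A(x):=\sum_l x_lA_l$.

## 2 Semidefinite representability and sums of squares

This section prepares two tools. The first is a weighted version of the argument in [9, 17], whose starting point is the factorization theorem of Gouveia, Parrilo and Thomas [11]. We include a proof because we need this particular form.

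We use two standard facts [4]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on an open set is real analytic on a dense open subset.

**Proposition 2.1.** *Let $K\subseteq\mathbb R^n$ be nonempty and semidefinite representable. Let $O\subseteq\mathbb R^3$ be a nonempty open semialgebraic set, and let $p:O\to\mathbb R^n$ be a semialgebraic map such that $p(\zeta)^\top x\ge0$ for all $\zeta\in O$ and $x\in K$. Fix positive integers $w_1,w_2,w_3$, and put $D_h:=\operatorname{diag}(h^{w_1},h^{w_2},h^{w_3})$.*

*Then there is a point $\zeta^0\in O$ with the following property. If $x_h\in K$ and $\lambda_h>0$ are given for $h>0$, and if the finite limit*

$$F(\zeta)=\lim_{h\downarrow0}\ \lambda_h^{-1}\,p(\zeta^0+D_h\zeta)^\top x_h \tag{2.1}$$

*exists for every $\zeta\in\mathbb R^3$, then $F$ is a sum of squares of polynomials.*

*Proof.* Take $L$ as in (1.1), and let $z^0$ be a relative interior point of $S:=\{(x,y)\mid L(x,y)\succeq0\}$. The kernel of $L(z^0)$ is contained in that of $L(z)$ for all $z\in S$, and hence for all $z\in\operatorname{aff}S$. Remove this common kernel and append a diagonal entry equal to $1$. We obtain an affine map $\bar L$ such that

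$$S=\{z\in\operatorname{aff}S\mid \bar L(z)\succeq0\},\qquad \bar L(z^0)\succ0 .$$

By SDP duality, for each $\zeta\in O$ there is a square matrix $Y(\zeta)$ with

$$p(\zeta)^\top x=\operatorname{tr}\big(Y(\zeta)Y(\zeta)^\top\bar L(x,y)\big)\qquad\text{for all }(x,y)\in\operatorname{aff}S .$$

The appended entry absorbs the nonnegative constant in the dual certificate. We may choose $Y$ to be semialgebraic. Let $\zeta^0$ be the center of an open ball in $O$ on which $Y$ is analytic, and let $V$ be the span of the entries of $Y$, regarded as functions on this ball. For $(x,y)\in S$ we have

$$p(\zeta)^\top x=\|\bar L(x,y)^{1/2}Y(\zeta)\|_F^2 .$$

Hence $p(\cdot)^\top x$ is a sum of squares of elements of $V$ for every $x\in K$. We may assume $V\neq\{0\}$.

Give the $i$-th variable the weight $w_i$. Let $V_j\subseteq V$ consist of the functions whose Taylor series at $\zeta^0$ has no term of weighted degree less than $j$. By analyticity and finite dimensionality, $V_j=\{0\}$ for large $j$. Lifting bases of the quotients $V_j/V_{j+1}$ gives a basis $g_1,\dots,g_r$ of $V$ whose lowest-order parts $\pi_1,\dots,\pi_r$ are linearly independent polynomials. If $j_i$ is the weighted degree of $\pi_i$, then

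$$g^h(\zeta):=\big(h^{-j_i}g_i(\zeta^0+D_h\zeta)\big)_{i=1}^r\ \longrightarrow\ \pi(\zeta):=(\pi_i(\zeta))_{i=1}^r .$$

The expression under the limit in (2.1) equals $g^h(\zeta)^\top Q_h\,g^h(\zeta)$ for some $Q_h\succeq0$ that does not depend on $\zeta$.

Choose points $\zeta^1,\dots,\zeta^r$ such that $\pi(\zeta^1),\dots,\pi(\zeta^r)$ are linearly independent. The matrix $E_h:=[g^h(\zeta^1)\ \cdots\ g^h(\zeta^r)]$ has a nonsingular limit, and $\operatorname{tr}(E_h^\top Q_hE_h)\to\sum_iF(\zeta^i)$. Thus $Q_h$ is bounded as $h\downarrow 0$. Any accumulation point $Q\succeq0$ satisfies $F=\pi^\top Q\pi$. $\square$

The second tool is the polynomial

$$\Phi(\alpha,\beta,\eta):=\eta^2+2\alpha\eta+\alpha^2\beta^2+(\alpha+\beta-1)^2 . \tag{2.2}$$

It is quadratic in the four quantities $\alpha$, $\beta$, $\alpha\beta$ and $\eta$. We prove its nonnegativity by a sign distinction like the classical one for Horn's copositive form.

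**Proposition 2.2.**

(a) *$\Phi(\alpha,\beta,\eta)\ge0$ whenever $\eta\ge0$.*

(b) *$\Phi(\alpha,\beta,\theta^2)$ is not a sum of squares of polynomials in $(\alpha,\beta,\theta)$.*

*Proof.* For $\alpha\ge0$, part (a) is clear from (2.2). For $\alpha\le0$, it follows from the identity

$$\Phi(\alpha,\beta,\eta)=(\eta+\alpha)^2+(\alpha\beta+\beta-1)^2-2\alpha(\beta-1)^2 .$$

To prove (b), suppose that $\Phi(\alpha,\beta,\theta^2)=\sum_l g_l^2$. Every monomial $\alpha^i\beta^j\theta^k$ on the left satisfies $2i+k\le4$ and $2j+k\le4$. Terms of highest weighted degree cannot cancel in a sum of squares, so the monomials of each $g_l$ satisfy $2i+k\le2$ and $2j+k\le2$. Hence

$$g_l=a_l\theta^2+b_l\theta+c_l(\alpha,\beta)$$

with constants $a_l$ and $b_l$.

At $(\alpha,\beta)=(0,1)$ the left side equals $\theta^4$. This forces $c_l(0,1)=0$, and then $\sum_lb_l^2=0$. At $(\alpha,\beta)=(1,0)$ it equals $\theta^4+2\theta^2$. This forces $c_l(1,0)=0$, and then $\sum_lb_l^2=2$, a contradiction. $\square$

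We also need the theorem of Choi and Lam [7] that

$$C(\zeta):=1+\zeta_1^2\zeta_2^2+\zeta_2^2\zeta_3^2+\zeta_3^2\zeta_1^2-4\zeta_1\zeta_2\zeta_3 \tag{2.3}$$

is nonnegative on $\mathbb R^3$ and is not a sum of squares of polynomials.

## 3 Robust linear programming problems with several uncertain factors

We study the robust counterpart (RC)

$$\begin{array}{ll}
\underset{x}{\text{minimize}} & c^\top x\\
\text{subject to} & \hat A(x)[\hat\gamma^1,\dots,\hat\gamma^k]\le0\quad\forall\hat A\in\mathcal U,\ \ \forall\hat\gamma^j\in\mathcal V_j\ \ (j=1,\dots,k),\\
& x\in\Omega .
\end{array} \tag{3.1}$$

Here $\Omega$ is a closed convex subset of a hyperplane $H\subset\mathbb R^n$ with $0\notin H$. The choice $H=\{x\mid x_n=1\}$ gives a constraint with a constant term; for $k=1$, this is the constraint in [15, Section 3]. For mixed strategies we will take $H=\{x\mid\mathbf 1^\top x=1\}$.

**Assumption 1.** *The uncertainty sets are*

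$$\mathcal U=\{A+\delta A\mid\|\delta A\|_F\le\rho\},\qquad \mathcal V_j=\{\gamma^j(u)\mid u\in\mathbb R^{t_j},\ \|u\|\le1\},$$

*where $\gamma^j(u):=\gamma^{j0}+\sigma_jU_ju$, $\rho\ge0$, $\sigma_j>0$ and $t_j\ge2$. The matrix $U_j\in\mathbb R^{m_j\times t_j}$ has orthonormal columns, and $\gamma^{j0}$ is not in its range.*

The matrix $[\gamma^{j0}\ U_j]$ has full column rank. Therefore every function that is affine in each of $u^1,\dots,u^k$ can be written as $T[\gamma^1(u^1),\dots,\gamma^k(u^k)]$ for some tensor $T$.

After an orthogonal change of the coordinates $u$, we may assume that $U_j^\top\gamma^{j0}$ is a nonnegative multiple of the first unit vector. For $\|u\|=1$, we then have

$$\|\gamma^j(u)\|=a_j\sqrt{1+\varepsilon_ju_1},\qquad a_j:=\sqrt{\|\gamma^{j0}\|^2+\sigma_j^2},\qquad \varepsilon_j:=\frac{2\sigma_j\|U_j^\top\gamma^{j0}\|}{a_j^2}\in[0,1). \tag{3.2}$$

We call $\mathcal V_j$ *off-center* if $\varepsilon_j>0$. This means that its center is not the point of its affine hull nearest to the origin.

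Maximizing over $\delta A$ by the Cauchy–Schwarz inequality, we find that the feasible set of RC (3.1) is $K:=\{x\in\Omega\mid f_\rho(x)\le0\}$, where

$$f_\rho(x):=\max_{\|u^1\|=\cdots=\|u^k\|=1}\Big\{A(x)[\gamma^1(u^1),\dots,\gamma^k(u^k)]+\rho\|x\|\prod_{j=1}^k\|\gamma^j(u^j)\|\Big\}. \tag{3.3}$$

Unit vectors suffice because the expression in braces is convex in each $u^j$.

We first collect what the known results give. Part (a) below is due to Nishimura [15], and we add a short direct proof. Part (b) is an application of Hildebrand's theorem.

**Proposition 3.1.** *Suppose that Assumption 1 holds.*

(a) *If $k\le1$, then $f_\rho$ is semidefinite representable.*

(b) *Let $k=2$, and put*

$$\varphi_\pm:=\sqrt{(1\pm\varepsilon_1)(1\pm\varepsilon_2)},\qquad \vartheta:=\frac{\varphi_++\varphi_-}{2\sqrt{\varphi_+\varphi_-}} .$$

*Then there is a semidefinite representable function $g$ with $f_\rho\le g\le f_{\vartheta\rho}$. In particular, $f_\rho$ is semidefinite representable if $\rho=0$ or $\varepsilon_1=\varepsilon_2=0$.*

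*Proof.* For $k=0$, the function $f_\rho$ is a linear function plus $\rho\|x\|$. For $k=1$, we have

$$f_\rho(x)=\max\big\{A(x)[\gamma^1(u)]+\rho a_1w^\top x\ \big|\ \|u\|\le1,\ \|w\|^2\le1+\varepsilon_1u_1\big\}.$$

Indeed, for fixed $u_1$ and $w$ the objective is affine in $(u_2,\dots,u_{t_1})$, so some maximizer has $\|u\|=1$. This is a strictly feasible second-order cone program whose objective depends linearly on $x$. Its dual gives (a).

For (b), let $\varphi:=\sqrt{(1+\varepsilon_1u_1)(1+\varepsilon_2v_1)}$. The function

$$\psi(u,v):=\frac{\varphi^2+\varphi_+\varphi_-}{2\sqrt{\varphi_+\varphi_-}}$$

is bi-affine. Since $\varphi_-\le\varphi\le\varphi_+$ on the unit balls, it satisfies $\varphi\le\psi\le\vartheta\varphi$ there. Define $g$ by replacing $\|\gamma^1(u)\|\|\gamma^2(v)\|$ in (3.3) with $a_1a_2\psi(u,v)$. Then $f_\rho\le g\le f_{\vartheta\rho}$. Moreover, $g(x)\le\tau$ holds if and only if, for some $r\ge\|x\|$, the function

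$$\tau-A(x)[\gamma^1(u),\gamma^2(v)]-\rho a_1a_2\,r\,\psi(u,v)$$

is nonnegative on the product of the unit balls. By [14] (see also [6, Proposition 1]), the bi-affine functions with this property form a semidefinite representable cone. $\square$

We now turn to the case $k=2$ and $\rho>0$. The next proposition constructs a matrix for which the set of worst cases is three-dimensional. Put $\omega:=\varepsilon_2/\sqrt{1+\varepsilon_2^2/8}$, and define

$$\alpha(u):=\frac53+\frac{5\varepsilon_1}{12}u_1-\frac\omega4u_2-\frac{2\sqrt2}{3}u_3,\qquad \beta(u):=\alpha(u)+\omega u_2,$$

$$W:=\big\{u\in\mathbb R^5\ \big|\ \|u\|=1,\ \ \alpha(u)\beta(u)=1+\varepsilon_1u_1,\ \ \alpha(u)>0\big\}. \tag{3.4}$$

The set $W$ contains $(0,0,1/\sqrt2,1/\sqrt2,0)$, where $\alpha=\beta=1$. We regard $\mathbb R^5$ as a subspace of $\mathbb R^{t_j}$ by appending zeros.

**Proposition 3.2.** *Suppose that Assumption 1 holds with $k=2$ and $t_1,t_2\ge5$. Then there are a matrix $T\in\mathbb R^{m_1\times m_2}$ and a rational map $v(\cdot)$ from $W$ to the unit sphere of $\mathbb R^5$ with the following properties.*

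(a) *All unit vectors $u\in\mathbb R^{t_1}$ and $v\in\mathbb R^{t_2}$ satisfy*

$$T[\gamma^1(u),\gamma^2(v)]+\|\gamma^1(u)\|\,\|\gamma^2(v)\|\le0,$$

*with equality if and only if $u\in W$ and $v=v(u)$.*

(b) *For every polynomial $q$ of degree at most two on $\mathbb R^5$, there is a matrix $M\in\mathbb R^{m_1\times m_2}$ such that*

$$M[\gamma^1(u),\gamma^2(v(u))]=q(u)/\alpha(u)\qquad(u\in W).$$

*Proof.* On $\mathbb R^6$, with coordinates indexed by $0,\dots,5$, let $\langle z,z'\rangle:=z_0z_0'-\sum_{i=1}^5z_iz_i'$. Let $\mathcal K:=\{z\mid z_0>0,\ \langle z,z\rangle>0\}$. The reverse Cauchy–Schwarz inequality states that

$$\langle z,z'\rangle\ge\sqrt{\langle z,z\rangle\langle z',z'\rangle}\qquad(z,z'\in\mathcal K),$$

with equality exactly when $z$ is a positive multiple of $z'$.

Define invertible linear maps $P_1$, $P_2$ and $G$ by

$$P_jz:=\Big(\sqrt2\big(z_0+\tfrac{\varepsilon_j}4z_1\big),\ \sqrt{1+\tfrac{\varepsilon_j^2}8}\;z_1,\ z_2,\ z_3,\ z_4,\ z_5\Big),$$

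$$Gz:=\Big(\tfrac53z_0+\tfrac43z_3,\ z_2,\ z_1,\ \tfrac43z_0+\tfrac53z_3,\ z_4,\ z_5\Big).$$

The map $G$ preserves $\langle\cdot,\cdot\rangle$ and $\mathcal K$. Expanding the squares gives

$$\langle P_jz,P_jz\rangle=z_0(z_0+\varepsilon_jz_1)+\langle z,z\rangle . \tag{3.5}$$

For a unit vector $u$, write $\tilde u:=(1,u_1,\dots,u_5)$, and define $\tilde v$ likewise. By (3.5),

$$\langle P_1\tilde u,P_1\tilde u\rangle=1+\varepsilon_1u_1+\sum_{i>5}u_i^2,\qquad \langle GP_2\tilde v,GP_2\tilde v\rangle=1+\varepsilon_2v_1+\sum_{i>5}v_i^2 .$$

Both $P_1\tilde u$ and $GP_2\tilde v$ lie in $\mathcal K$. Hence

$$\langle P_1\tilde u,GP_2\tilde v\rangle\ge\sqrt{(1+\varepsilon_1u_1)(1+\varepsilon_2v_1)} . \tag{3.6}$$

The left side is bi-affine, so we can choose $T$ with

$$T[\gamma^1(u),\gamma^2(v)]=-a_1a_2\langle P_1\tilde u,GP_2\tilde v\rangle . \tag{3.7}$$

The inequality in (a) now follows from (3.2).

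Put $J:=P_2^{-1}G^{-1}P_1$. Equality holds in (3.6) exactly when $u,v\in\mathbb R^5$ and $z:=J\tilde u$ is a positive multiple of $\tilde v$. The components $0$ and $1$ of the equation $P_2z=G^{-1}P_1\tilde u$ read

$$\sqrt2\big(z_0+\tfrac{\varepsilon_2}4z_1\big)=\tfrac{5\sqrt2}3\big(1+\tfrac{\varepsilon_1}4u_1\big)-\tfrac43u_3,\qquad \sqrt{1+\tfrac{\varepsilon_2^2}8}\;z_1=u_2 .$$

Thus $z_0=\alpha(u)$ and $z_0+\varepsilon_2z_1=\beta(u)$. For a unit vector $u\in\mathbb R^5$, applying (3.5) to both sides of $P_1\tilde u=GP_2z$ gives

$$1+\varepsilon_1u_1=\alpha(u)\beta(u)+\langle z,z\rangle .$$

Now $z$ is a positive multiple of $\tilde v$ for some unit vector $v\in\mathbb R^5$ if and only if $z_0>0$ and $\langle z,z\rangle=0$. By the last identity, this means $u\in W$. In that case $v=v(u)$ is determined by

$$\tilde v=J\tilde u/\alpha(u). \tag{3.8}$$

This proves (a).

For (b), write $q(u)=\tilde u^\top Q\tilde u$. By (3.8), we have $q(u)/\alpha(u)=\tilde u^\top QJ^{-1}\tilde v$ when $u\in W$ and $v=v(u)$. The right side is bi-affine in $(u,v)$, so it is given by a matrix $M$. $\square$

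To use this matrix in RC (3.1), we need the nominal coefficients to reach every direction.

**Assumption 2.** *The linear map $x\mapsto A(x)$ from $\mathbb R^n$ to $\mathbb R^{m_1\times\cdots\times m_k}$ is onto. Moreover, there are $\bar x\in H$ and $\bar r>0$ such that $A(\bar x)=0$ and $H\cap B(\bar x,\bar r)\subseteq\Omega$.*

Let $H_0:=H-\bar x$. Since $\mathbb R^n=H_0\oplus\mathbb R\bar x$, the restriction of $A(\cdot)$ to $H_0$ is also onto. We fix a linear map $R$ with values in $H_0$ such that $A(RM)=M$ for every tensor $M$.

**Theorem 3.3.** *Suppose that Assumptions 1 and 2 hold with $k=2$ and $t_1,t_2\ge5$, and that $\mathcal V_1$ and $\mathcal V_2$ are off-center. Let $T$ be a matrix as in Proposition 3.2. If*

$$0<\rho<\frac{\min\{1,\ \bar r/\|\bar x\|\}}{2\|RT\|}, \tag{3.9}$$

*then the feasible set $K$ of RC (3.1) is not semidefinite representable.*

*Proof.* *Step 1: a decision whose worst cases form $W$.* The function $\mu\mapsto\rho\|\bar x+\mu RT\|-\mu$ is positive at $\mu=0$. By (3.9), it is negative at $\mu=2\rho\|\bar x\|$. Let $\mu$ be a zero between these values, and put $x^*:=\bar x+\mu RT$. Then

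$$x^*\in H,\qquad\|x^*-\bar x\|<\bar r,\qquad A(x^*)=\rho\|x^*\|\,T .$$

By Proposition 3.2(a), $f_\rho(x^*)=0$, and the maximizers in (3.3) at $x^*$ are exactly the pairs $(u,v(u))$ with $u\in W$. In particular, $x^*\in K$ and $W$ is compact.

Put $e:=x^*/\|x^*\|$. For $u\in W$, define the linear function

$$\begin{aligned}
\ell_u(x)&:=A(x)[\gamma^1(u),\gamma^2(v(u))]+\rho\,(e^\top x)\,\|\gamma^1(u)\|\,\|\gamma^2(v(u))\|\\
&\phantom{:}=\big(A(x)-\rho\,(e^\top x)\,T\big)[\gamma^1(u),\gamma^2(v(u))].
\end{aligned} \tag{3.10}$$

Then $\ell_u(x^*)=0$ and $\ell_u\le f_\rho$. In particular, $\ell_u\le0$ on $K$.

The maximum in (3.3) is taken over a compact set, and the expression in braces has a jointly continuous gradient in $x$ near $x^*\neq0$. Danskin's theorem [8] therefore gives the directional derivative

$$f_\rho'(x^*;d)=\max_{u\in W}\ell_u(d). \tag{3.11}$$

*Step 2: every positive quadratic on $W$ occurs.* Let $q$ be a polynomial of degree at most two that is positive on $W$. We claim that there are $x\in K$ and $\lambda>0$ with

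$$-\ell_u(x)=\lambda\,q(u)/\alpha(u)\qquad(u\in W). \tag{3.12}$$

Take $M$ from Proposition 3.2(b). The linear map $X\mapsto X-\rho\,(e^\top RX)\,T$ is a rank-one perturbation of the identity, with determinant $1-\rho\,e^\top RT>1/2$. So some matrix $X$ is mapped to $-M$.

For $d:=RX\in H_0$, equation (3.10) gives $\ell_u(d)=-q(u)/\alpha(u)$. Hence $f_\rho'(x^*;d)<0$ by (3.11). For small $\lambda>0$, the point $x:=x^*+\lambda d$ lies in $K$ and satisfies (3.12).

*Step 3: coordinates on $W$.* Since $\varepsilon_1>0$ and $\omega>0$, the linear equations

$$\alpha(u)=\zeta_1,\qquad\beta(u)=\zeta_2,\qquad1+\varepsilon_1u_1=\zeta_1\zeta_2$$

determine $u_1,u_2,u_3$ as polynomials in $(\zeta_1,\zeta_2)$. Put

$$u_5:=\zeta_3,\qquad u_4:=\sqrt{1-u_1^2-u_2^2-u_3^2-u_5^2}.$$

The radicand equals $1/2$ at $\zeta=(1,1,0)$. On a small open ball $O$ about this point, we thus obtain an analytic semialgebraic map $\zeta\mapsto u(\zeta)\in W$.

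*Step 4: the contradiction.* Suppose that $K$ is semidefinite representable. Apply Proposition 2.1 with

$$p(\zeta)^\top x:=-\ell_{u(\zeta)}(x),\qquad D_h:=\operatorname{diag}(h^2,h^2,h),$$

and let $\zeta^0\in O$ be the resulting point. Put $u^0:=u(\zeta^0)$ and $\kappa:=\|\partial u(\zeta^0)/\partial\zeta_3\|^2\ge1$. For $h>0$ and $u\in W$, define

$$q_h(u):=h+\Phi\Big(\frac{\alpha(u)-\zeta_1^0}{h^2},\ \frac{\beta(u)-\zeta_2^0}{h^2},\ \frac{\|u-u^0\|^2}{\kappa h^2}\Big).$$

By Proposition 2.2(a), $q_h$ is positive on all of $W$.

On $W$ we have $\|u-u^0\|^2=2-2(u^0)^\top u$ and $\alpha(u)\beta(u)=1+\varepsilon_1u_1$. So each of the three arguments of $\Phi$, and also the product of the first two, agrees on $W$ with an affine function of $u$. By (2.2), $q_h$ agrees on $W$ with a polynomial of degree at most two.

Let $x_h\in K$ and $\lambda_h>0$ be given by Step 2 for this polynomial. For fixed $\zeta\in\mathbb R^3$,

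$$u(\zeta^0+D_h\zeta)-u^0=h\,\zeta_3\,\frac{\partial u(\zeta^0)}{\partial\zeta_3}+o(h).$$

It follows from (3.12) that

$$\lambda_h^{-1}\,p(\zeta^0+D_h\zeta)^\top x_h=\frac{h+\Phi\big(\zeta_1,\zeta_2,\zeta_3^2+o(1)\big)}{\zeta_1^0+h^2\zeta_1}\ \longrightarrow\ \frac{\Phi(\zeta_1,\zeta_2,\zeta_3^2)}{\zeta_1^0}.$$

Since $\zeta_1^0>0$, Proposition 2.1 shows that $\Phi(\zeta_1,\zeta_2,\zeta_3^2)$ is a sum of squares of polynomials. This contradicts Proposition 2.2(b). $\square$

The other way to have three uncertain factors is to take three uncertain vectors and exact coefficients. Here the method of Section 2 applies directly.

**Theorem 3.4.** *Suppose that Assumptions 1 and 2 hold with $k=3$ and $\rho=0$. Then the feasible set $K$ of RC (3.1) is not semidefinite representable.*

*Proof.* Suppose that it is, and note that $\bar x\in K$. Let $u^j(s):=(\sqrt{1-s^2},s,0,\dots,0)\in\mathbb R^{t_j}$. Apply Proposition 2.1 with $O:=(-1,1)^3$, $D_h:=hI$ and

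$$p(\zeta)^\top x:=-A(x)\big[\gamma^1(u^1(\zeta_1)),\gamma^2(u^2(\zeta_2)),\gamma^3(u^3(\zeta_3))\big].$$

Let $\zeta^0$ be the resulting point, and let $\bar u^j$ and $\dot u^j$ be the value and the derivative of $u^j(\cdot)$ at $\zeta^0_j$. Define affine functions of the $j$-th uncertain vector by

$$\xi_j(u):=\frac{(\dot u^j)^\top(u-\bar u^j)}{h\|\dot u^j\|^2},\qquad\eta_j(u):=\frac{2-2(\bar u^j)^\top u}{h^2\|\dot u^j\|^2}.$$

On the unit sphere, $\eta_j\ge\xi_j^2$ by the Cauchy–Schwarz inequality. Hence, on the product of the unit spheres,

$$q_h:=1+\eta_1\eta_2+\eta_2\eta_3+\eta_3\eta_1-4\xi_1\xi_2\xi_3\ \ge\ C(\xi_1,\xi_2,\xi_3)\ \ge\ 0 .$$

The function $q_h$ is affine in each vector, so it is given by a tensor $M_h$. For small $\lambda_h>0$, the point $x_h:=\bar x-\lambda_hRM_h$ lies in $K$. At $u^j(\zeta_j^0+h\zeta_j)$ we have $\xi_j\to\zeta_j$ and $\eta_j\to\zeta_j^2$. The limit (2.1) is therefore the polynomial (2.3), which is not a sum of squares. This is a contradiction. $\square$

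## 4 Robust Nash equilibrium problems with multilinear costs

We now apply the results of Section 3 to finite games in mixed strategies.

### 4.1 Worst cost functions

Player $i\in\{1,\dots,N\}$ chooses a strategy from $S_i:=\{x^i\in\mathbb R^{m_i}\mid x^i\ge0,\ \mathbf 1^\top x^i=1\}$. We call $\mathbf 1/m_i$ the *uniform strategy*, and write $x^{-i}:=(x^j)_{j\ne i}$. The nominal expected cost is $A^i(x^i)[x^{-i}]$, where the cost tensor $A^i$ lists the index of player $i$ first.

The following uncertainty model is that of [15, Assumption 6], with a cost tensor in place of the cost matrices.

**Assumption 3.** *There are radii $\rho_i\ge0$ and $\sigma_{ij}\ge0$ such that player $i$ guards against all cost tensors $\hat A^i$ with $\|\hat A^i-A^i\|_F\le\rho_i$, and against all*

$$\hat x^j\in X_{ij}(x^j):=\{x^j+\delta x\mid\|\delta x\|\le\sigma_{ij},\ \mathbf 1^\top\delta x=0\}\qquad(j\ne i).$$

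The worst cost of player $i$ is then

$$\tilde f_i(x^i,x^{-i})=\max_{\hat x^j\in X_{ij}(x^j),\ j\neq i}\Big\{A^i(x^i)[\hat x^{-i}]+\rho_i\|x^i\|\prod_{j\ne i}\|\hat x^j\|\Big\}. \tag{4.1}$$

A robust Nash equilibrium is a profile at which each $x^i$ minimizes $\tilde f_i(\cdot,x^{-i})$ over $S_i$.

If $\sigma_{ij}>0$, the set $X_{ij}(x^j)$ has the form in Assumption 1. We take $\gamma^{j0}=x^j$ and $t_j=m_j-1$, and the columns of $U_j$ span $\{\delta x\mid\mathbf 1^\top\delta x=0\}$. The set is off-center exactly when $x^j$ is not uniform.

### 4.2 Existence and nonexistence of SDP reformulations

We begin with three players. A family of matrices *positively spans* a space if every element of the space is a nonnegative combination of them. Equivalently, they span the space and some combination with strictly positive coefficients is zero.

**Theorem 4.1.** *Suppose that Assumption 3 holds with $N=3$, $m_2,m_3\ge6$ and $\sigma_{12},\sigma_{13}>0$. Suppose also that the slices $A^1_1,\dots,A^1_{m_1}$ positively span $\mathbb R^{m_2\times m_3}$. Then there is a number $\bar\rho>0$, depending only on $A^1$, $\sigma_{12}$ and $\sigma_{13}$, such that the following hold.*

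(a) *If $\rho_1=0$, then $\tilde f_1(\cdot,x^2,x^3)$ is semidefinite representable on $S_1$ for all $x^2\in S_2$ and $x^3\in S_3$.*

(b) *If $0<\rho_1<\bar\rho$, and neither $x^2\in S_2$ nor $x^3\in S_3$ is uniform, then $\tilde f_1(\cdot,x^2,x^3)$ is not semidefinite representable on $S_1$.*

*Proof.* The worst cost is the function (3.3) with $k=2$. So (a) follows from Proposition 3.1(b).

By positive spanning, Assumption 2 holds with $\Omega=S_1$, and $\bar x$, $\bar r$ and $R$ depend only on $A^1$. We check that the matrix $T$ in (3.7) can be bounded independently of the opponents' strategies. For $\hat x^j=x^j+\sigma_{1j}U_ju$, we have

$$1=\mathbf 1^\top\hat x^j,\qquad u=\sigma_{1j}^{-1}U_j^\top(I-x^j\mathbf 1^\top)\hat x^j .$$

These linear maps are bounded uniformly in $x^j\in S_j$ and in the choice of $U_j$. So are the constants in (3.2) and the maps $P_1$ and $P_2$. Substitution into (3.7) gives a uniformly bounded choice of $T$. Hence the right side of (3.9) is at least some $\bar\rho>0$ that does not depend on $x^2$ and $x^3$.

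Under the conditions of (b), Theorem 3.3 shows that $\{x^1\in S_1\mid\tilde f_1(x^1,x^2,x^3)\le0\}$ is not semidefinite representable. This set is an affine section of the epigraph, so the epigraph is not semidefinite representable either. $\square$

For an explicit example, take a $37\times6\times6$ game. Let the first $36$ slices of $A^1$ be the matrices with one entry equal to $1$ and all others equal to $0$. Let every entry of the last slice be $-1$. These slices positively span $\mathbb R^{6\times6}$, and they continue to do so after any sufficiently small perturbation.

The radii $\sigma_{12}$ and $\sigma_{13}$ may be arbitrarily small. Thus the theorem includes cases in which every perturbed strategy is still a probability vector.

We now give the classification for any number of players.

**Theorem 4.2.** *Suppose that Assumption 3 holds. Fix a player $i$, numbers $m_j\ge6$ for $j\ne i$, and the radii $\rho_i$ and $\sigma_{ij}$ $(j\ne i)$. Let $\nu$ be the number of these radii that are positive.*

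(a) *If $\nu\le2$, then $\tilde f_i(\cdot,x^{-i})$ is semidefinite representable on $S_i$ for every $m_i$, every cost tensor $A^i$ and every $x^{-i}$.*

(b) *If $\nu\ge3$, then there are $m_i$ and $A^i$ such that $\tilde f_i(\cdot,x^{-i})$ fails to be semidefinite representable on $S_i$ whenever no opponent's strategy is uniform.*

*Proof.* For (a), substitute $\hat x^j=x^j$ in (4.1) for every $j$ with $\sigma_{ij}=0$. We obtain a function of the form (3.3), in which $\rho$ is a positive multiple of $\rho_i$. Since $\nu\le2$, either $k\le1$, or $k=2$ and $\rho=0$. Proposition 3.1 applies in both cases.

For (b), choose a set $\mathcal J$ of opponents with $\sigma_{ij}>0$, such that $|\mathcal J|=2$ if $\rho_i>0$ and $|\mathcal J|=3$ if $\rho_i=0$. Let $A$ be a cost tensor for player $i$ against the players in $\mathcal J$, whose slices are the standard basis tensors and the negative of their sum. For $\Lambda>0$, let $A^i$ be $\Lambda A$, extended so that its entries do not depend on the other opponents' indices.

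Since $\mathbf 1^\top\hat x^j=1$, the function (4.1) equals $\Lambda f_\rho$. Here $f_\rho$ is formed from $A$ and the sets $X_{ij}(x^j)$ with $j\in\mathcal J$, and

$$\rho=\frac{\rho_i}\Lambda\prod_{j\notin\mathcal J\cup\{i\}}\ \max_{\hat x^j\in X_{ij}(x^j)}\|\hat x^j\|\ \le\ \frac{\rho_i}\Lambda\prod_{j\notin\mathcal J\cup\{i\}}(1+\sigma_{ij}).$$

If $\rho_i=0$, the claim follows from Theorem 3.4, again by taking a section of the epigraph. If $\rho_i>0$, then $\rho>0$. We choose $\Lambda$ so large that the right side is less than the constant $\bar\rho$ for $A$, and apply Theorem 4.1(b). $\square$

We end this section with two comments on Theorem 4.1(b).

First, it also excludes SDPs that are only required to reproduce optimal values as a linear cost term varies. Suppose that, for every $c$, the infimum of $\tau+c^\top x^1$ over one fixed linear matrix inequality in $(x^1,\tau,y)$ equals

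$$\min_{x^1\in S_1}\big\{\tilde f_1(x^1,x^2,x^3)+c^\top x^1\big\}.$$

Project the feasible set to $(x^1,\tau)$ and add the ray $\{0\}\times\mathbb R_+$. By conjugate duality, the closure of the result is the epigraph of the worst cost over $S_1$. Closures of semidefinite representable sets are semidefinite representable [10], so this is impossible.

Second, the worst cost is not hard to evaluate. The inequality $\tilde f_1(x^1,x^2,x^3)\ge\tau$ holds if and only if there are $\hat x^j\in X_{1j}(x^j)$ and $s_j\in\mathbb R$ $(j=2,3)$ such that

$$s_2^2\le\rho_1^2\|x^1\|^2\|\hat x^2\|^2,\qquad s_3^2\le\|\hat x^3\|^2,\qquad A^1(x^1)[\hat x^2,\hat x^3]+s_2s_3\ge\tau .$$

With squared slack variables, this becomes a system of seven equations of degree at most two. For rational data, solvability of a fixed number of such equations can be decided in polynomial time [12].

## 5 Concluding remarks

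We have determined how many spherical uncertain factors a multilinear constraint can contain while always admitting an exact SDP reformulation. The answer is two. In particular, the reformulation of each player's problem in [15, 16] does not extend from pairwise interactions to general three-person games, whatever size of SDP is allowed. This rules out deriving an SDCP for such games from exact SDP reformulations of the players' problems. It does not rule out complementarity formulations obtained in other ways.

Three questions remain open. (1) Theorem 4.1 requires six pure strategies for each opponent, and we do not know whether this number can be lowered. (2) In the setting of that theorem, the worst cost is semidefinite representable if both opponents play uniformly, by Proposition 3.1(b). Our results do not decide the case where exactly one of them does. (3) Proposition 3.1(b) gives a safe SDP approximation that overestimates the cost radius by a factor of at most $\vartheta$. It would be useful to know how fast the size of an SDP must grow as the permitted factor tends to one.
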